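\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Px}{P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\PE}{PE}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Ordinal Patterns and Stationary Increments]
{Ordinal Patterns and Stationary Increments: Representation, Entropy and Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what the probabilities of ordinal patterns of all orders say about a time series. We assume that the series has no ties and that these probabilities do not depend on time. First, we give necessary and sufficient conditions for them to come from a series with stationary increments, with or without a first moment. Second, we prove a variational principle. After an explicit combinatorial term is subtracted, the permutation entropy per observation converges to the supremum of the differential entropy rates of all stationary increment processes with the same pattern probabilities and absolute mean one. If the supremum is finite, it has a unique maximizer. If the patterns are ergodic, a Shannon--McMillan--Breiman theorem holds. Third, we consider long-range dependent increments which are Gaussian, or linear with innovations that have a density and a finite variance. We determine all series with stationary increments that have the same pattern probabilities. Those with integrable increments have the same Hurst parameter, and the law of one increment singles out the original series.
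\end{abstract}
\maketitle

\section{Introduction}\noindent
Ordinal time series analysis, which goes back to \cite{BP}, discards the values of the observations and keeps their order. Its statistical theory has mainly been developed in two settings: the series is stationary, or its increments are. In these settings \cite{SK} and \cite{Bet} prove limit theorems for the frequency of a fixed pattern in a Gaussian series and use them to estimate the Hurst parameter. \cite{BMS} treat linear increments. All these results pass from a model to its pattern probabilities.

Here we go in the opposite direction and ask what the pattern probabilities reveal about the model. For stationary series this is understood: by \cite{BS}, an ergodic stationary series is determined by its pattern probabilities and its marginal distribution. The reason is that normalized ranks converge to the values of the marginal distribution function. A series with stationary increments, such as fractional Brownian motion, need not have a fixed marginal distribution, and the argument breaks down. \citet[Section II C]{Ba} poses three problems in this connection. He asks whether stationarity and stationarity of the increments can be read off from the pattern probabilities. He asks for series with time-invariant pattern probabilities that belong to neither class. Finally, he asks whether the patterns and the law of one increment determine a series with stationary increments.

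A related gap concerns permutation entropy. Its growth rate is the Kolmogorov--Sinai entropy for piecewise monotone interval maps (\cite{BKP}) and the Shannon entropy rate for ergodic sources with a finite alphabet (\cite{AKK}). For real-valued random series it typically grows faster than linearly. \cite{ADT} obtain a finite rate by applying a nonlinear function to it. We are not aware of a general theorem which connects it with the differential entropy rate.

Let $S_h$ be the set of permutations of $\{0,\ldots,h\}$. For distinct real numbers $x_0,\ldots,x_h$ we write $\Pi(x_0,\ldots,x_h)$ for the element $\pi\in S_h$ with $x_{\pi_0}>\ldots>x_{\pi_h}$. For a time series $(\xi_t)_{t\geq0}$ we put
\[
\Pi_h:=\Pi(\xi_0,\ldots,\xi_h),\qquad p(\pi):=\Px(\Pi_h=\pi),
\]
and we denote the permutation entropy by $\PE(h):=-\sum_{\pi\in S_h}p(\pi)\log p(\pi)$. The $h+1$ observations leave $h$ gaps between them. Let $c_k$ be the number of times that the path crosses the $k$-th gap. These numbers depend only on $\Pi_h$.

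Assume that there are no ties and that the pattern probabilities do not depend on time. Our first result, Theorem \ref{th:ex}, characterizes the pattern probabilities which arise from stationary increments. The second, Theorem \ref{th:vp}, needs no further assumption and states that
\begin{equation}\label{eq:intro}
\lim_{h\to\infty}\frac1h\Big(\PE(h)-\Ex\sum_{k=1}^h\log\frac{c_k}{e}\Big)=\sup_Y s(Y).
\end{equation}
Here $s$ is the differential entropy rate, and $Y$ runs through all stationary sequences with $\Ex|Y_1|=1$ whose partial sums have the pattern probabilities $p$. If the common value $s^*$ is finite, exactly one law attains it. If, in addition, the patterns are ergodic, then almost surely
\[
p(\Pi_h)=e^{-s^*h+o(h)}\prod_{k=1}^h\frac{e}{c_k}.
\]
Thus the model enters the probability of a typical long pattern, to exponential order, through a single number.

The third result, Theorem \ref{th:id}, describes all series with stationary increments that share the patterns of a given one, provided that the given increments are centered and satisfy an ergodicity condition in space. Theorem \ref{th:lrd} verifies this condition for the Gaussian model of \cite{Bet} and for long-range dependent linear processes. Together with the accompanying examples, these theorems answer Bandt's three questions, the first two being understood up to equality of pattern probabilities. The answer to the third is positive for the long-range dependent models and negative in general. We do not obtain rates of convergence.

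The starting point for \eqref{eq:intro} is the formula of \citet[Theorem 3.3]{De} for the pattern probabilities of the random walk with Laplace steps. Measuring a pattern distribution by its relative entropy with respect to a random walk was proposed by \cite{DM}. The other borrowed tools are named where they are used.

Section 2 fixes the framework. Section 3 contains the general results and examples, and Section 4 applies them to long-range dependent series. The theorems of Section 3 are proved in Section 5.

\section{Mathematical Framework}\noindent
Throughout, a time series $\xi=(\xi_t)_{t\geq0}$ is real-valued and has no ties, that is, $\Px(\xi_s=\xi_t)=0$ for $s\neq t$. It is \emph{order stationary} if, for every $h$, the law of $\Pi(\xi_t,\ldots,\xi_{t+h})$ does not depend on $t$. It is \emph{ordinally ergodic} if, in addition, the stationary sequence $\big((\Pi(\xi_t,\ldots,\xi_{t+h}))_{h\geq1}\big)_{t\geq0}$ is ergodic. Two series are \emph{ordinally equivalent} if their pattern probabilities of all orders agree.

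For a sequence $Y=(Y_t)_{t\in\Z}$ we define the partial sums $\eta_t$ by $\eta_0=0$ and $\eta_t-\eta_{t-1}=Y_t$.

\begin{definition}
A \emph{representation} of an order stationary series $\xi$ is a stationary sequence $Y=(Y_t)_{t\in\Z}$ whose partial sums have no ties and are ordinally equivalent to $\xi$. It is \emph{integrable} if $\Ex|Y_1|<\infty$.
\end{definition}

The entropy rate of a stationary integrable sequence is
\[
s(Y):=\lim_{h\to\infty}h^{-1}\Ent(Y_1,\ldots,Y_h)\in[-\infty,\infty),
\]
where $\Ent$ denotes differential entropy and equals $-\infty$ if there is no density. We write $K(P\,|\,Q)$ for relative entropy, and we allow a random vector in place of its law. Relative entropy does not increase under measurable maps, satisfies the chain rule, and is convex and weakly lower semicontinuous. If $Q$ is a product measure, it is superadditive over disjoint blocks of coordinates. We need two further facts.
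\begin{enumerate}
\item[(B)] Let $Y$ be stationary and ergodic, and let $Q$ be a law on $\R$. Suppose that $(Y_1,\ldots,Y_h)$ has a density $f_h$ with respect to $Q^{\otimes h}$ and that $h^{-1}K(Y_1,\ldots,Y_h\,|\,Q^{\otimes h})$ has a finite limit. Then $h^{-1}\log f_h(Y_1,\ldots,Y_h)$ converges almost surely to this limit; see \cite{Bar}.
\item[(M)] If $Q$ is a product law on $\R^h$ and $P$ is any law on $\R^h$, there is a coupling $(V,V')$ of $P$ and $Q$ with $\Ex\#\{k:V_k\neq V_k'\}\leq(hK(P\,|\,Q)/2)^{1/2}$; see \cite{Ma} and \citet[Chapter 8]{BLM}.
\end{enumerate}

Finally, let $X=(X_t)_{t\in\Z}$ be a stationary sequence with partial sums $\xi_t$. We realize it as the coordinate process on $\Omega=\R^\Z$ with the shift $\theta$. The skew product
\[
\tau(x,\omega):=(x+X_1(\omega),\theta\omega)
\]
preserves the measure $\mu:=dx\otimes\Px$ on $\R\times\Omega$, and $\tau^t(x,\omega)=(x+\xi_t,\theta^t\omega)$. We call $X$ \emph{spatially ergodic} if every bounded $\tau$-invariant function is $\mu$-almost everywhere constant. This implies that $X$ is ergodic, and it is equivalent to
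\begin{equation}\label{eq:L1}
\Big\|\sum_{t=0}^{h-1}\Psi\circ\tau^t\Big\|_{L^1(\mu)}=o(h)\quad\text{for all }\Psi\in L^1(\mu)\text{ with }\int\Psi\,d\mu=0.
\end{equation}
Indeed, if $X$ is spatially ergodic, then by the Hahn--Banach theorem every such $\Psi$ is an $L^1$-limit of functions $g-g\circ\tau$, for which the sum telescopes. Conversely, \eqref{eq:L1} shows that a bounded invariant function is orthogonal to every such $\Psi$.

\section{Ordinal Patterns}\noindent
We begin with the combinatorial quantities that appear in the theorems. All of them are functions of $\Pi_h$, and we mostly suppress their dependence on $h$. The proofs are given in Section 5.

\begin{definition}
The \emph{rank} of $\xi_j$ among $\xi_0,\ldots,\xi_h$ is $R_j:=\#\{0\leq i\leq h:\xi_i<\xi_j\}$. For $1\leq i\leq h$, the $i$-th \emph{step} is the closed interval $I_i$ with endpoints $R_{i-1}$ and $R_i$, and $\rho_i$ is its length. For $1\leq k\leq h$, the $k$-th \emph{gap} is the interval $(k-1,k)$. A step \emph{crosses} a gap if it contains it. The \emph{crossing number} $c_k\geq1$ is the number of steps that cross the $k$-th gap. The \emph{crossing scores} and their increments are
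\[
\hat\xi_j:=\sum_{k=1}^{R_j}\frac1{c_k},\qquad \hat X_i:=\hat\xi_i-\hat\xi_{i-1}.
\]
\end{definition}

The scores have the pattern $\Pi_h$, and $\sum_{i=1}^h|\hat X_i|=h$. For instance, the pattern $(1,3,2,0)$ has the ranks $(0,3,1,2)$, the crossing numbers $(1,3,2)$ and the scores $(0,\frac{11}6,1,\frac43)$.

\subsection{Existence of a representation}
For $m\geq1$ and $\eps>0$ we define the following statistics, in which $j$ ranges over $0\leq j\leq h-m$:
\begin{align*}
A_h(m,\eps)&:=h^{-1}\#\{j:|R_{j+m}-R_j|<\eps h\},\\
B_h(m,\eps)&:=h^{-1}\#\{j:|\hat\xi_{j+m}-\hat\xi_j|<\eps\},\\
C_h(m,\eps)&:=h^{-1}\textstyle\sum_{i=1}^hF_i(m,\eps),\quad\text{where}\\
F_i(m,\eps)&:=\rho_i^{-1}\#\{j:R_j\in I_i,\ |R_{j+m}-R_j|<\eps\rho_i\}.
\end{align*}
We call $A$ \emph{negligible} if $\lim_{\eps\to0}\sup_h\Ex A_h(m,\eps)=0$ for every $m$, and likewise for $B$ and $C$. These are conditions on $p$ alone. The one on $C$ has a simple meaning. Choose a step at random, and then an observation whose value lies within that step. The rank increment which starts at this observation must not be of smaller order than the step.

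\begin{theorem}\label{th:ex}
Let $\xi$ be order stationary.
\begin{enumerate}
\item[(a)] $\xi$ is ordinally equivalent to a stationary series if and only if $A$ is negligible.
\item[(b)] $\xi$ has an integrable representation if and only if $B$ is negligible.
\item[(c)] $\xi$ has a representation if and only if $C$ is negligible.
\end{enumerate}
\end{theorem}

Part (a) is elementary and close to the argument of \cite{BS}; we include it for comparison. The three classes are nested, since a stationary series can be made bounded by an increasing transformation and then differenced. The series $\xi_t=t$ separates (a) from (b). The next examples show that the remaining inclusions are strict as well.

\begin{example}[Patterns can force an infinite mean]
Let $\xi$ be a random walk with symmetric $\alpha$-stable increments, $\alpha<1$, extended to $t\in\Z$. It is transient, so only finitely many $\xi_t$ lie between $\xi_0$ and $\xi_1$. It also oscillates, so each gap between these points is crossed infinitely often. The score increment of this step therefore tends to zero as the window grows in both directions. By stationarity, $\Ex B_h(1,\eps)\to1$ for every $\eps>0$. Thus $\xi$ has a representation, but no integrable one.
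\end{example}

\begin{example}[A series without a representation]
Let $\xi_t=\sum_{k=1}^t2^{-k}e_k$ with independent standard normal $e_k$. A time shift only rescales the law of the increments, so $\xi$ is order stationary. All patterns have positive probability, and patterns in disjoint windows are independent. Suppose that $Y$ is a representation. The sequence $d_t:=\sup_{u,u'\geq t}|\eta_u-\eta_{u'}|\in[0,\infty]$ is stationary and non-increasing, and hence almost surely constant. However, the event
\[
\eta_0>\eta_2>\eta_t>\eta_1\quad\text{for all }t\geq3
\]
has positive probability, because this is true for $\xi$. On this event $d_0>d_1$, a contradiction. We do not examine the different candidate proposed in \cite{Ba}.
\end{example}

\subsection{A variational principle for permutation entropy}
For $\pi\in S_h$ put
\[
\Gamma(\pi):=\sum_{k=1}^h\log\frac{c_k(\pi)}{e}.
\]
Let $V_1,\ldots,V_h$ be independent standard exponential variables, independent of $\xi$. We define a randomized version of $\hat X$ by
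\begin{equation}\label{eq:rand}
\tilde X_i:=\sgn(R_i-R_{i-1})\sum_{k:\,(k-1,k)\subset I_i}\frac{V_k}{c_k},\qquad1\leq i\leq h.
\end{equation}
Let $J$ be uniform on $\{1,\ldots,h\}$ and independent of everything else. By the vector $(y_1,\ldots,y_h)$ \emph{seen from a random time} we mean the sequence $(y_{J+t})_{t\in\Z}$, where $y_i:=0$ for $i\notin\{1,\ldots,h\}$.

\begin{theorem}\label{th:vp}
Let $\xi$ be order stationary.
\begin{enumerate}
\item[(a)] The sequence $h^{-1}(\PE(h)-\Ex\Gamma(\Pi_h))$ converges to its infimum $s^*\in[-\infty,\log(2e)]$. With $\sup\emptyset:=-\infty$,
\[
s^*=\sup\{s(Y):Y\text{ is a representation of }\xi,\ \Ex|Y_1|=1\}.
\]
\item[(b)] If $s^*>-\infty$, the supremum is attained by exactly one law. As $h\to\infty$, the vector $\tilde X$ seen from a random time converges in distribution to this law.
\item[(c)] If $\xi$ is ordinally ergodic, then
\[
\frac1h\big(-\log p(\Pi_h)-\Gamma(\Pi_h)\big)\longrightarrow s^*\quad\text{almost surely.}
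\]
The convergence also holds in $L^1$ if $s^*>-\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Whenever $s^*>-\infty$, the assumption of stationary integrable increments is therefore no restriction for an ordinal analysis. Moreover, part (a) gives a bound at every finite order: if $\xi$ has stationary integrable increments $X$, then
\[
s(X)-\log\Ex|X_1|\leq-\frac1h\sum_{\pi\in S_h}p(\pi)\big(\log p(\pi)+\Gamma(\pi)\big).
\]
For ergodic $X$ the right-hand side is estimated consistently by inserting relative frequencies. The next theorem gives a condition under which the bound becomes an equality as $h\to\infty$.
\end{remark}

\subsection{Identification of the increments}
A process $(G(x))_{x\in\R}$ has stationary increments if the law of $(G(x+y)-G(y))_{x\in\R}$ does not depend on $y$.

\begin{theorem}\label{th:id}
Let $X$ be stationary and spatially ergodic, with $a:=\Ex|X_1|<\infty$ and $\Ex X_1=0$. Suppose that its partial sums $\xi$ have no ties.
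\begin{enumerate}
\item[(a)] The crossing scores recover the increments up to scale:
\[
\frac1h\sum_{i=1}^h\Ex\Big|\hat X_i-\frac{X_i}{a}\Big|\longrightarrow0.
\]
Moreover, $s^*=s(X)-\log a$.
\item[(b)] A sequence $Y$ is a representation of $\xi$ if and only if it has the law of
\[
\big(G(\xi_t)-G(\xi_{t-1})\big)_{t\in\Z}
\]
for some strictly increasing, right-continuous process $G$ with stationary increments and $G(0)=0$ which is independent of $X$.
\item[(c)] If $Y$ is a representation of $\xi$ and $Y_1$ has the law of $X_1$, then $Y$ has the law of $X$.
\end{enumerate}
\end{theorem}

No ergodicity, mixing or distributional assumption is made on $Y$ in (b).

\begin{example}[Patterns and one increment do not always suffice]
Let $X$ be as in Theorem \ref{th:id}. Let $g'(x)=3+\cos2\pi x+\sin4\pi x$, and let $U$ be uniform on $[0,1]$ and independent of $X$. Put $G_1(x):=g(x+U)-g(U)$ and $G_2(x):=-G_1(-x)$. For each $x$, the variables $G_1(x)$ and $G_2(x)$ have the same law. Hence $G_1(\xi)$ and $G_2(\xi)$ have the same pattern probabilities and the same law of one increment.

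Their laws are nevertheless different. By (a) and stationarity, $X$ is almost surely a function of the order of $(\xi_t)_{t\in\Z}$. These points are dense in $\R$, as we show in the proof of (b). So the law of $G_i(\xi)$ determines that of $G_i$. But $G_1$ and $G_2$ have different laws, since $g'(-\,\cdot)$ is not a translate of $g'$.
\end{example}

\section{Long-range dependence and the Hurst parameter}\noindent
Let $X$ be stationary with partial sums $\xi$, and put $r(k):=\Cov(X_0,X_k)$ and $\sigma_k^2:=\Var\xi_k$. We consider two models.
\begin{enumerate}
\item[(G)] $X$ is standard Gaussian, $r(k)\to0$, and $\sigma_k$ is regularly varying with index $H\in(0,1)$.
\item[(L)] $X_t=\sum_{j\geq0}a_je_{t-j}$, where $a_j\sim c\,j^{H-3/2}$ with $c\neq0$ and $\frac12<H<1$. The $e_j$ are independent and identically distributed, with mean zero, variance one and a Lebesgue density.
\end{enumerate}
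Model (G) contains fractional Gaussian noise for every $H$. It also contains the model of \cite{Bet}, in which $r(k)=L(k)k^{-D}$ with $L$ slowly varying, $0<D<1$ and $H=1-D/2$.

\begin{theorem}\label{th:lrd}
Under {\rm(G)} or {\rm(L)}, the assumptions of Theorem \ref{th:id} hold. Moreover:
\begin{enumerate}
\item[(a)] Every integrable representation $Y$ of $\xi$ has the Hurst parameter $H$, in the sense that $\eta_k/\sigma_k$ converges in distribution to $\gamma Z$. Here $Z$ is standard normal and $\gamma$ is an independent random variable with values in $(0,\infty)$.
\item[(b)] Under {\rm(G)}, if $v:=\Var(X_1\,|\,X_0,X_{-1},\ldots)>0$, then
\[
\Big(p(\Pi_h)\prod_{k=1}^hc_k\Big)^{1/h}\longrightarrow\frac1\pi\sqrt{\frac ev}\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Spatial ergodicity in the Gaussian case is known in greater generality; see \cite{DL}. We give a short argument of local limit type which covers both models.

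\begin{proof}
In both models $\xi_k$ has a density for $k\geq1$, so there are no ties. Let $W$ and $W'$ be finite linear combinations of the $X_t$, and put
\[
\psi_k(u):=\Ex\exp\big(\mathrm i(W\circ\theta^k-W'+u\xi_k/\sigma_k)\big).
\]
We claim that, for all $u\in\R$,
\begin{equation}\label{eq:cf}
\psi_k(u)\to\Ex e^{\mathrm iW}\,\Ex e^{-\mathrm iW'}\,e^{-u^2/2},\qquad|\psi_k(u)|\leq M\exp\big(-\min(u^2,k)/M\big),
\end{equation}
where the bound holds for all large $k$ with a constant $M$.

Under (G), the numbers $\Cov(X_j,\xi_k)$ and $\Cov(X_{j+1},\xi_k)$ differ by at most $2$. For fixed $j$ and $m$ this gives $\Cov(X_j,\xi_k)=m^{-1}\Cov(\xi_m,\xi_k)+O(1)$. Hence $\limsup_k|\Cov(X_j,\xi_k)|/\sigma_k\leq\sigma_m/m$, which tends to zero with growing $m$. Also $\Cov(X_{k+j},\xi_k)=\Cov(X_{1-j},\xi_k)$ and $r(k)\to0$. So $W\circ\theta^k$, $W'$ and $\xi_k/\sigma_k$ are asymptotically uncorrelated, which gives the limit. The bound holds because the Gaussian variable in the exponent has standard deviation at least $|u|-O(1)$.

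Under (L), we have $\xi_k=\sum_jb_{k,j}e_j$ with $b_{k,j}=\sum_{t=1}^ka_{t-j}$, where $a_j:=0$ for $j<0$. Here $\sigma_k\sim c'k^H$ with $c'>0$, and $\max_j|b_{k,j}|=O(k^{H-1/2})$. Thus $\xi_k/\sigma_k$ is asymptotically normal. Approximate $W$ and $W'$ in $L^2$ by combinations of finitely many innovations, and delete the innovations concerned from $\xi_k$. For large $k$ the three variables then become independent, and the limit follows. For the bound, consider $k/3\leq j\leq2k/3$ and large $k$. The innovation $e_j$ does not occur in $W'$, and its coefficient in $W\circ\theta^k$ is $O(k^{H-3/2})=o(k^{-1/2})$. Further, $|b_{k,j}|/\sigma_k\geq c''k^{-1/2}$ with $c''>0$. For $|u|\geq1$ its total coefficient is therefore at least $c''|u|k^{-1/2}/2$ in modulus. As $e_0$ has a density and a finite variance, $|\Ex e^{\mathrm iye_0}|\leq\exp(-c'''\min(y^2,1))$ with $c'''>0$. Multiplying over these $j$ proves \eqref{eq:cf}.

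Now let $\Psi(x,\omega)=\sum_l\chi_l(x)e^{\mathrm iW_l(\omega)}$ be a finite sum, where the $W_l$ are as above and the $\chi_l$ are Schwartz functions whose Fourier transforms $\hat\chi_l$ have compact support. Such functions are dense in $L^1(\mu)$, so it suffices to check \eqref{eq:L1} for those with integral zero. Let $\psi_k^{l,l'}$ correspond to $W=W_l$ and $W'=W_{l'}$. By Plancherel's formula and \eqref{eq:cf},
\begin{align*}
\sigma_k\langle\Psi\circ\tau^k,\Psi\rangle_{L^2(\mu)}
&=\frac1{2\pi}\sum_{l,l'}\int\hat\chi_l(u/\sigma_k)\overline{\hat\chi_{l'}(u/\sigma_k)}\,\psi_k^{l,l'}(u)\,du\\
&\longrightarrow\frac1{\sqrt{2\pi}}\Big|\int\Psi\,d\mu\Big|^2=0.
\end{align*}
Here we used that the integrals extend over $|u|=O(\sigma_k)$ and that $\sigma_ke^{-k/M}\to0$. Put $\Psi_h:=\sum_{t<h}\Psi\circ\tau^t$. Karamata's theorem gives $\sum_{k=1}^h\sigma_k^{-1}\sim h/((1-H)\sigma_h)\to\infty$, and so $\|\Psi_h\|_{L^2(\mu)}^2=o(h^2/\sigma_h)$. For fixed $N$, the Cauchy--Schwarz inequality shows that the integral of $|\Psi_h|$ over $\{|x|\leq N\sigma_h\}$ is $o(h)$. The integral over the complement is at most
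\[
h\sum_l\Big(\|\chi_l\|_1\max_{t\leq h}\Px(|\xi_t|>N\sigma_h/2)+\int_{|y|>N\sigma_h/2}|\chi_l(y)|\,dy\Big).
\]
Since $\max_{t\leq h}\sigma_t=O(\sigma_h)$, this is $h\,(O(N^{-2})+o(1))$. Letting $N\to\infty$ proves \eqref{eq:L1}.

For (a), write $\eta_k=G(\xi_k)$ as in Theorem \ref{th:id}(b). Then $\Ex|Y_1|=\Ex G(1)\Ex|X_1|$, so $\Ex G(1)<\infty$. By the ergodic theorem and monotonicity, $G(x)/x$ converges almost surely as $|x|\to\infty$. The limit $\gamma$ is a conditional expectation of $G(1)>0$, and it is independent of $X$. Since $|\xi_k|\to\infty$ in probability, (a) follows.

For (b), we have $s(X)=\frac12\log(2\pi ev)$ and $\Ex|X_1|=\sqrt{2/\pi}$. Theorem \ref{th:id}(a) gives $s^*=\log(\pi\sqrt{ev})$. By Theorem \ref{th:vp}(c), the limit is $e^{1-s^*}$.
\end{proof}

\begin{remark}
Integrability cannot be dropped in (a). If $G$ is a two-sided $\alpha$-stable subordinator, $0<\alpha<1$, then $G(\xi)$ has the patterns of $\xi$, but $G(\xi_k)$ is of order $\sigma_k^{1/\alpha}$.
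\end{remark}

\section{Proofs}\noindent
The existence proofs use the following compactness argument.

\begin{lemma}\label{lem:comp}
Let $\xi$ be order stationary. For each $h$ let $(z_0,\ldots,z_h)$ be a random vector with pattern $\Pi_h$, and suppose that the variables $z_J-z_{J-1}$, $h\geq1$, are tight. Then the increments of $z$, seen from a random time, have limit points in distribution as $h\to\infty$. Every limit point is stationary, and it is a representation of $\xi$ if its partial sums have no ties. They have no ties if, for every $m$,
\begin{equation}\label{eq:sep}
\lim_{\eps\to0}\sup_h h^{-1}\Ex\#\{0\leq j\leq h-m:|z_{j+m}-z_j|<\eps\}=0.
\end{equation}
\end{lemma}

\begin{proof}
The laws of $J$ and $J+1$ are at total variation distance $1/h$. This gives tightness in $\R^\Z$ and stationarity of the limit points. Given $J\leq h-m$, the pattern of $(z_J,\ldots,z_{J+m})$ has the law of $\Pi_m$. The map $\Pi$ is locally constant at vectors without ties, so this law passes to a limit without ties. Finally, \eqref{eq:sep} and the portmanteau theorem for open sets give $\Px(\eta_m=0)=0$.
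\end{proof}

\subsection{Existence of a representation}
We need a covering lemma which, unlike Vitali's, does not enlarge the intervals.

\begin{lemma}\label{lem:cov}
Every finite family of non-degenerate closed intervals in $[0,h]$ has a subfamily of total length at most $16h$ with the following property. Each point of each interval $I$ of the family lies in a selected interval of length at least $|I|/2$.
\end{lemma}

\begin{proof}
Call $\lfloor\log_2|I|\rfloor$ the class of $I$. Choose a minimal subfamily such that each point of each $I$ lies in a member whose class is at least that of $I$. By minimality, no member is contained in another. Also, no point lies in three members of one class, since one of them would be covered by the other two.

Going through the members by decreasing length, mark each one that is disjoint from those marked before. Every member $I$ meets a marked member $I^*$ with $|I^*|\geq|I|$. Since $I=I^*$ or $I\not\subset I^*$, it contains an endpoint of $I^*$. If $I^*$ has class $l$, the members of length at most $|I^*|$ through a given point have total length at most $2\sum_{l'\leq l}2^{l'+1}\leq8|I^*|$. The marked intervals have total length at most $h$, and each has two endpoints.
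\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
\emph{Necessity.} The conditions depend only on $p$. We may thus assume that $\xi$ itself is stationary in (a), and that it has stationary increments $X_i=\xi_i-\xi_{i-1}$ in (b) and (c), which are integrable in (b).

Fix $m$ and $\delta>0$, and divide $\R$ into the cells $[b\delta,(b+1)\delta)$, $b\in\Z$. Let $T_b$ be the number of $i\in\{1,\ldots,h\}$ for which the closed interval between $\xi_{i-1}$ and $\xi_i$ meets cell $b$. Call $j\leq h-m$ \emph{short} if $|\xi_{j+m}-\xi_j|\leq\delta$. The probability $\alpha$ of this event does not depend on $j$ and tends to zero with $\delta$.

Let $j$ be an index that is not short, and let $\xi_j$ lie in cell $b$. Then $\xi_{j+m}$ lies outside this cell, say above it. If $\xi_j$ is the $l$-th largest observation in the cell, then the gaps directly above the $l$ largest observations of the cell lie between $R_j$ and $R_{j+m}$. Each of them has crossing number at most $T_b$. Therefore $|R_{j+m}-R_j|\geq l$ and $|\hat\xi_{j+m}-\hat\xi_j|\geq l/T_b$. The other direction is symmetric. Counting only indices $j$ which are not short and for which $\xi_j$ lies in cell $b$, we obtain for all $u,\eps>0$
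\begin{equation}\label{eq:cell}
\#\{j:|R_{j+m}-R_j|<u\}\leq2u,\qquad\#\{j:|\hat\xi_{j+m}-\hat\xi_j|<\eps\}\leq2\eps T_b.
\end{equation}
In case (a) it follows that, for every $M>0$,
\[
\Ex A_h(m,\eps)\leq\alpha+\Px(|\xi_0|>M)+2\eps(2M/\delta+2).
\]
In case (b) we use $\sum_bT_b\leq\sum_i(|X_i|/\delta+2)$ and get
\[
\Ex B_h(m,\eps)\leq\alpha+2\eps(\Ex|X_1|/\delta+2).
\]

In case (c) fix $\beta>0$. Call step $i$ \emph{crowded} if $R_j\in I_i$ for more than $\beta\rho_i$ short indices $j$. The union of the crowded steps has a subcover in which no point lies in more than two intervals. The ranks $R_i$ of the crowded steps are distinct integers in this union. Their number is thus at most the sum of $\rho_i+1\leq2\rho_i$ over the subcover, which is at most $4/\beta$ times the number of short indices. If step $i$ is not crowded and $|X_i|\leq M$, then \eqref{eq:cell} with $u=\eps\rho_i$ gives $F_i(m,\eps)\leq\beta+2\eps(M/\delta+2)$. Since always $F_i\leq2$,
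\[
\Ex C_h(m,\eps)\leq2\Px(|X_1|>M)+8\alpha/\beta+\beta+2\eps(M/\delta+2).
\]
The three bounds are uniform in $h$. Let $\eps\to0$, $M\to\infty$, $\delta\to0$ and $\beta\to0$, in this order.

\emph{Sufficiency.} In case (a), take a limit point in distribution of $(R_{\min(J+t,h)}/h)_{t\geq0}$. As in Lemma \ref{lem:comp}, it is stationary, has no ties and has the pattern probabilities $p$. In case (b), apply the lemma to $z=\hat\xi$, noting that $\Ex|\hat X_J|=1$.

In case (c), choose a decreasing sequence $0<\eps_n\leq2^{-n}$ with
\[
\sup_h\sum_{m\leq n}\Ex C_h(m,\eps_n)\leq4^{-n}.
\]
Let $q_i$ be the least $q\geq1$ such that $\sum_{m\leq n}F_i(m,\eps_n)\leq2^{-n}$ for all $n\geq q$. It is finite, because $F_i(m,\eps)=0$ for $\eps\leq1/h$. By Markov's inequality, $\Px(q_J>q)\leq2^{1-q}$ for all $h$. Define
\[
w_k:=\min\Big\{\frac1{\eps_{2q_i}\rho_i}:\text{step }i\text{ crosses gap }k\Big\},\qquad z_j:=\sum_{k=1}^{R_j}w_k.
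\]
Then $z$ has the pattern $\Pi_h$, and $|z_i-z_{i-1}|\leq1/\eps_{2q_i}$. Hence $z_J-z_{J-1}$ is tight, and it remains to check \eqref{eq:sep}.

For each $q$, apply Lemma \ref{lem:cov} to the steps with $q_i=q$. Let $n\geq m$, suppose that
\begin{equation}\label{eq:bad}
|z_{j+m}-z_j|<\eps_{2n}/2,
\end{equation}
and put $d:=|R_{j+m}-R_j|$. Some gap $k$ between $R_j$ and $R_{j+m}$ satisfies $w_kd<\eps_{2n}/2$. It is therefore crossed by a step $i$ for which, with $q:=q_i$,
\[
d<\eps_{2n}\eps_{2q}\,\rho_i/2\leq\eps_{n+q}\,\rho_i/2.
\]
The lemma, used at the point $k-\frac12$, provides a selected step $i'$ which crosses gap $k$ and satisfies $q_{i'}=q$ and $d<\eps_{n+q}\rho_{i'}$. If $R_j\in I_{i'}$, then $j$ is counted in $F_{i'}(m,\eps_{n+q})$, which leaves at most $2^{-n-q}\rho_{i'}$ possibilities. Otherwise $R_j$ lies outside $I_{i'}$ at distance less than $\eps_{n+q}\rho_{i'}$, which leaves at most $2\eps_{n+q}\rho_{i'}$ possibilities. So the number of $j$ with \eqref{eq:bad} is at most
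\[
\sum_{q\geq1}16h\cdot3\cdot2^{-n-q}=48\cdot2^{-n}h.
\]
This proves \eqref{eq:sep}.
\end{proof}

\subsection{The variational principle}
Let $y\in\R^h$ be a vector whose partial sums, including $0$, have the pattern $\pi$. Let $d_1,\ldots,d_h>0$ be the spacings of the increasingly ordered partial sums, and put $v_k:=c_kd_k$. Then $y$ is recovered from $(\pi,v)$ by formula \eqref{eq:rand}, with $v$ in place of $V$. Since gap $k$ is crossed $c_k$ times, we have
\begin{equation}\label{eq:iso}
\sum_i|y_i|=\sum_kv_k,\qquad\sum_i|y_i-y_i'|\leq\sum_k|v_k-v_k'|
\end{equation}
whenever $y'$ has the same pattern and the coordinates $(\pi,v')$.

For fixed $\pi$, the linear map $y\mapsto d$ and its inverse have integer entries, so its determinant is $\pm1$. Let $\Lambda^h$ be the law with density $2^{-h}\exp(-\sum_i|y_i|)$. By \eqref{eq:iso}, under $\Lambda^h$ the $v_k$ are independent standard exponential variables, independent of the pattern. The pattern has the law
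\begin{equation}\label{eq:lap}
\lambda(\pi)=2^{-h}\prod_{k=1}^hc_k^{-1}=(2e)^{-h}e^{-\Gamma(\pi)}.
\end{equation}
This is the calculation of \cite{De}. Steps 1 and 2 below follow the usual treatment of specific relative entropy in large deviation theory.

\begin{proof}[Proof of Theorem \ref{th:vp}]
\emph{Step 1: The limit.} By \eqref{eq:lap},
\[
K_h:=\sum_{\pi\in S_h}p(\pi)\log\frac{p(\pi)}{\lambda(\pi)}=h\log(2e)-\PE(h)+\Ex\Gamma(\Pi_h).
\]
The pattern $\Pi_{h+m}$ determines the patterns in the windows $\{0,\ldots,h\}$ and $\{h,\ldots,h+m\}$. These are independent under $\Lambda^{h+m}$. With order stationarity we get $K_{h+m}\geq K_h+K_m$. Hence $K_h/h$ converges to its supremum $\kappa\in[0,\infty]$, and $s^*=\log(2e)-\kappa$.

For an integrable representation $Y$ put
\[
\kappa(Y):=\lim_{h\to\infty}h^{-1}K(Y_1,\ldots,Y_h\,|\,\Lambda^h)=\log2+\Ex|Y_1|-s(Y).
\]
The pattern is a function of the increments, so $\kappa(Y)\geq\kappa$. With $a=\Ex|Y_1|$ we have
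\begin{equation}\label{eq:scale}
\kappa(Y)=\kappa(Y/a)+a-1-\log a,\qquad\kappa(Y/a)=\log(2e)-s(Y/a).
\end{equation}
Thus $s(Y/a)\leq s^*$. This proves (a) if $\kappa=\infty$. In Steps 2 and 3 we assume $\kappa<\infty$.

\emph{Step 2: Existence of a maximizer.} The conditional law of $\tilde X$ given its pattern is the same as under $\Lambda^h$. Therefore $K(\tilde X\,|\,\Lambda^h)=K_h\leq h\kappa$. Fix $m\leq h$. The blocks $(\tilde X_{i+1},\ldots,\tilde X_{i+m})$, $0\leq i\leq h-m$, form $m$ families of disjoint blocks. By superadditivity and convexity, the average of their laws has relative entropy at most $mh\kappa/(h-m+1)$ with respect to $\Lambda^m$.

As $\Ex|\tilde X_J|=1$, Lemma \ref{lem:comp} yields a stationary limit point $Y$ of $\tilde X$ seen from a random time, and $\Ex|Y_1|\leq1$. By lower semicontinuity, $K(Y_1,\ldots,Y_m\,|\,\Lambda^m)\leq m\kappa$ for all $m$. In particular the blocks of $Y$ have densities, so there are no ties, and $Y$ is a representation with $\kappa(Y)=\kappa$. By \eqref{eq:scale}, every integrable representation with $\kappa(Y)=\kappa$ has $\Ex|Y_1|=1$, and these representations are exactly the maximizers. This proves (a).

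\emph{Step 3: Uniqueness.} Let $Y$ be any maximizer, and let $(\Pi,V)$ be the coordinates of $(Y_1,\ldots,Y_h)$ introduced above. Consider the relative entropy of the conditional law of $V$ given $\Pi$ with respect to the product of standard exponential laws. By the chain rule, its mean is
\[
\Delta_h:=K(Y_1,\ldots,Y_h\,|\,\Lambda^h)-K_h=o(h).
\]
Apply (M) conditionally on $\Pi$, and then Jensen's inequality. We obtain independent standard exponential variables $V_k'$, independent of $\Pi$, with $\Ex\#\{k:V_k\neq V_k'\}\leq(h\Delta_h/2)^{1/2}$. The vector $Y'$ with coordinates $(\Pi,V')$ has the law of $\tilde X$. By \eqref{eq:iso}, $\Ex\sum_kV_k=h=\Ex\sum_kV_k'$. Hence
\begin{align*}
\Ex\sum_i|Y_i-Y_i'|&\leq\Ex\sum_k|V_k-V_k'|=2\Ex\sum_k(V_k'-V_k)^+\\
&\leq2\Ex\sum_kV_k'1_{\{V_k\neq V_k'\}}\leq2(2h)^{1/2}(h\Delta_h/2)^{1/4}=o(h).
\end{align*}
So $\tilde X$ seen from a random time converges in distribution to $Y$. The law of $\tilde X$ depends only on $p$, and (b) follows.

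\emph{Step 4: Almost sure convergence.} Let $\xi$ be ordinally ergodic, and put $\ell:=p/\lambda$. By \eqref{eq:lap}, we must show that $h^{-1}\log\ell(\Pi_h)\to\kappa$. We use twice that non-negative variables $Z_h$ with $\Ex Z_h\leq1$ satisfy $Z_h\leq h^2$ for all large $h$, almost surely.

Fix $m$. For $0\leq j<m$, let $M_{h,j}$ be the product of the numbers $\ell(\Pi(\xi_i,\ldots,\xi_{i+m}))$ over all $0\leq i\leq h-m$ with $i\equiv j$ modulo $m$. This is a function of $\Pi_h$, and by independence its mean under $\lambda$ is one. Hence $\Ex[M_{h,j}/\ell(\Pi_h)]\leq1$. Taking logarithms and averaging over $j$, we find that almost surely, for all large $h$,
\[
\log\ell(\Pi_h)\geq\frac1m\sum_{i=0}^{h-m}\log\ell\big(\Pi(\xi_i,\ldots,\xi_{i+m})\big)-2\log h.
\]
The ergodic theorem gives $\liminf_hh^{-1}\log\ell(\Pi_h)\geq K_m/m$. Letting $m\to\infty$ proves the lower bound and settles the case $\kappa=\infty$.

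Let $\kappa<\infty$, and let $Y$ be the maximizer. We claim that $Y$ is ergodic. Otherwise, conditioning on a non-trivial invariant event and on its complement writes its law as a mixture of two different stationary laws. Both are integrable representations, because the pattern frequencies converge to $p$ almost surely. The relative entropy of a mixture of two laws is at least the weighted mean of their relative entropies minus $\log2$. So $\kappa(Y)=\kappa$ forces both to be maximizers, which contradicts (b).

The sequence $(\Pi_h)_{h\geq1}$ has the same law for $\xi$ and for $\eta$, so we may take $\xi=\eta$. Let $f_h$ be the density of $(Y_1,\ldots,Y_h)$ with respect to $\Lambda^h$. Then
\[
\Ex\big[\ell(\Pi_h)/f_h(Y_1,\ldots,Y_h)\big]\leq\sum_{\pi\in S_h}\ell(\pi)\lambda(\pi)=1.
\]
By (B), it follows that $\limsup_hh^{-1}\log\ell(\Pi_h)\leq\kappa$ almost surely.

Finally, $\Ex[1/\ell(\Pi_h)]\leq1$ shows that the negative part of $\log\ell(\Pi_h)$ has mean at most one. Since $h^{-1}\Ex\log\ell(\Pi_h)\to\kappa$, Scheff\'e's lemma applied to the positive parts gives convergence in $L^1$.
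\end{proof}

\subsection{Identification of the increments}
\begin{proof}[Proof of Theorem \ref{th:id}]
(a) We prove the convergence for $\tilde X$. The same argument with $V_k=1$ proves it for $\hat X$.

Fix $\delta>0$ and use the cells $[U+b\delta,U+(b+1)\delta)$, $b\in\Z$, where $U$ is uniform on $[0,\delta)$ and independent of everything else. Let $N_b$ be the number of observations $\xi_0,\ldots,\xi_h$ in cell $b$, and define $T_b$ as in the proof of Theorem \ref{th:ex}. Let $E$ be the set of $(x,\omega)$ for which the closed interval between $x$ and $x+X_1(\omega)$ meets $[0,\delta)$. Then $\mu(E)=a+\delta$. Applying \eqref{eq:L1} to $\Psi=(a+\delta)^{-1}1_E-\delta^{-1}1_{[0,\delta)\times\Omega}$ gives
\begin{equation}\label{eq:equi}
\Ex\sum_b\Big|\frac{\delta T_b}{a+\delta}-N_b\Big|=o(h).
\end{equation}
Let $W_b$ be the sum of the $V_k$ over the $(N_b-1)^+$ gaps between observations of cell $b$, and let $M_h\leq h+1$ be the number of occupied cells. As $X$ is centered and ergodic, $\max_{t\leq h}|\xi_t|/h\to0$ almost surely. Hence $\Ex M_h=o(h)$, and
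\begin{equation}\label{eq:W}
\Ex\sum_b|N_b-W_b|\leq2\Ex\sum_b\sqrt{N_b}\leq2\sqrt{(h+1)\Ex M_h}=o(h).
\end{equation}

Let $\mathcal B_i$ be the set of cells contained in the closed interval between $\xi_{i-1}$ and $\xi_i$. A gap between two observations of cell $b$ has crossing number at most $T_b$. Therefore
\[
|\tilde X_i|\geq\sum_{b\in\mathcal B_i}\frac{W_b}{T_b},\qquad|X_i|\leq\delta(\#\mathcal B_i+2).
\]
Cell $b$ belongs to at most $T_b$ of the sets $\mathcal B_i$. Summing over $i$, we get
\[
\sum_i\Big(\frac{|X_i|}{a+\delta}-|\tilde X_i|\Big)^+\leq\frac{2\delta h}{a}+\sum_b\Big(\frac{\delta T_b}{a+\delta}-W_b\Big)^+.
\]
By \eqref{eq:equi} and \eqref{eq:W}, the last sum has mean $o(h)$. The variables $\tilde X_i$ and $X_i$ have the same sign, and $\Ex\sum_i|\tilde X_i|=h=\Ex\sum_i|X_i|/a$. Thus
\[
\Ex\sum_i\Big|\tilde X_i-\frac{X_i}a\Big|=2\Ex\sum_i\Big(\frac{|X_i|}a-|\tilde X_i|\Big)^+\leq\frac{6\delta h}{a}+o(h).
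\]
Letting $\delta\to0$ proves the convergence. If $s^*>-\infty$, Theorem \ref{th:vp}(b) now identifies $X/a$ as the maximizer, so that $s^*=s(X)-\log a$. If $s^*=-\infty$, then $s(X)=-\infty$ by Theorem \ref{th:vp}(a).

(b) If $G$ is as stated, then $G(\xi)$ has the patterns of $\xi$, and conditioning on $X$ shows that its increments are stationary.

Conversely, let $Y$ be a representation. The arrays $(\sgn(\xi_t-\xi_s))_{s,t\in\Z}$ and $(\sgn(\eta_t-\eta_s))_{s,t\in\Z}$ have the same law. Couple $X$ and $Y$ so that the arrays coincide and $X$ and $Y$ are conditionally independent given the common array. Then $(X,Y)$ is jointly stationary.

For an open interval $I\neq\emptyset$, the set of $(x,\omega)$ with $x+\xi_t\in I$ for some $t\in\Z$ is $\tau$-invariant and has positive measure. Its complement is therefore a null set. Using all rational intervals, we see that $\{\xi_t:t\in\Z\}$ is almost surely dense in $\R$. Consequently
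\[
G(x):=\inf\{\eta_t:\xi_t>x\}
\]
is finite, right-continuous and strictly increasing, and
\begin{equation}\label{eq:sand}
G(\xi_t-)\leq\eta_t\leq G(\xi_t).
\end{equation}
Let $\nu$ be the Stieltjes measure of $G$, and write $\nu_x:=\nu(\,\cdot+x)$. Shifting $(X,Y)$ by one time unit replaces $G$ by $G(\,\cdot+X_1)-Y_1$, and hence $\nu$ by $\nu_{X_1}$. For a bounded measurable function $\phi$ on the space of Radon measures, it follows that
\[
\Phi(x,\omega):=\Ex[\phi(\nu_{-x})\,|\,X=\omega]
\]
is $\tau$-invariant, where we use a regular conditional law of $\nu$. So $\Phi$ is almost everywhere constant. Let $\phi$ run through a countable determining class. We obtain a law $Q$ such that, for almost every $x$, the conditional law of $\nu_{-x}$ given $X$ is almost surely $Q$.

One such $x$ shows that $\nu$ is independent of $X$. Every real number is a difference of two such points, so $Q$ is translation invariant and $\nu$ has the law $Q$. Thus $\Px(\nu(\{x\})>0)$ does not depend on $x$. It is zero by Fubini's theorem, since $\nu$ has only countably many atoms. By independence, $G$ is almost surely continuous at every $\xi_t$. Now \eqref{eq:sand} gives $\eta_t=G(\xi_t)$, and in particular $G(0)=0$. Hence $G$ is a function of $\nu$. It is therefore independent of $X$ and has stationary increments.

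(c) We use the coupling from (b). Stationarity of the increments of $G$ gives $\Ex|G(x)|=|x|\Ex G(1)$, and so $\Ex[|Y_1|\,|\,X]=|X_1|\Ex G(1)$. Since $\Ex|Y_1|=\Ex|X_1|$, we have $\Ex G(1)=1$. Jensen's inequality yields $\Ex[e^{-|Y_1|}\,|\,X]\geq e^{-|X_1|}$, and the two sides have the same mean. By strict convexity, $|Y_1|=|X_1|$ almost surely. The signs agree as well, and joint stationarity gives $Y_t=X_t$ almost surely for all $t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Amig\'o et al.(2020)]{ADT} J. M. Amig\'o, R. Dale and P. Tempesta. A generalized permutation entropy for random processes. arXiv:2003.13728, 2020.
\bibitem[Amig\'o et al.(2005)]{AKK} J. M. Amig\'o, M. B. Kennel and L. Kocarev. The permutation entropy rate equals the metric entropy rate for ergodic information sources and ergodic dynamical systems. \emph{Physica D}, 210:77--95, 2005.
\bibitem[Bandt(2023)]{Ba} C. Bandt. Statistics and modelling of order patterns in univariate time series. arXiv:2212.14386, 2023.
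\bibitem[Bandt et al.(2002)]{BKP} C. Bandt, G. Keller and B. Pompe. Entropy of interval maps via permutations. \emph{Nonlinearity}, 15:1595--1602, 2002.
\bibitem[Bandt and Pompe(2002)]{BP} C. Bandt and B. Pompe. Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.}, 88:174102, 2002.
\bibitem[Bandt and Shiha(2007)]{BS} C. Bandt and F. Shiha. Order patterns in time series. \emph{J. Time Ser. Anal.}, 28:646--665, 2007.
\bibitem[Barron(1985)]{Bar} A. R. Barron. The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. \emph{Ann. Probab.}, 13:1292--1303, 1985.
\bibitem[Betken et al.(2021)]{Bet} A. Betken, J. Buchsteiner, H. Dehling, I. M\"unker, A. Schnurr and J. H. C. Woerner. Ordinal patterns in long-range dependent time series. \emph{Scand. J. Stat.}, 48:969--1000, 2021. arXiv:1905.11033.
\bibitem[Betken et al.(2025)]{BMS} A. Betken, G. Micali and J. Schmidt-Hieber. Ordinal patterns based change point detection. arXiv:2502.03099, 2025.
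\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Danilenko and Lema\'nczyk(2022)]{DL} A. I. Danilenko and M. Lema\'nczyk. Ergodic cocycles of IDPFT systems and non-singular Gaussian actions. \emph{Ergodic Theory Dynam. Systems}, 42, 2022.
\bibitem[DeFord and Moore(2017)]{DM} D. DeFord and K. Moore. Random walk null models for time series data. \emph{Entropy}, 19:615, 2017.
\bibitem[Denoncourt(2019)]{De} H. Denoncourt. Ordinal pattern probabilities for symmetric random walks. arXiv:1907.07172, 2019.
\bibitem[Marton(1986)]{Ma} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446, 1986.
\bibitem[Sinn and Keller(2011)]{SK} M. Sinn and K. Keller. Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. \emph{Comput. Statist. Data Anal.}, 55:1781--1790, 2011.
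\end{thebibliography}
\end{document}
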